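# The sign and size of the critical value in simulated annealing for heavy-tailed stochastic systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When an objective function is observed through simulation, the acceptance step of simulated annealing (SA) can be combined with Student's test by subtracting $t_k$ standard errors from the mean of $L_k$ observed differences. We ask which critical values and sample sizes make this search converge in probability on every problem whose observations have a finite $p$th moment. The problems are finite, with symmetric neighborhoods and with depth below the cooling constant. The temperature $T_k$ decreases logarithmically or more slowly.

For monotone schedules satisfying a doubling condition, we give necessary and sufficient conditions for every $p\ge1$. When only a finite mean is assumed, the conditions are that $L_kT_k\to\infty$ and that $t_k$ be negative and of exact order $T_k^{-1/2}$. The test must therefore point against its customary direction, and then slightly more than $\ln k$ observations per iteration suffice. With bounded critical values of either sign, a nondecreasing sample size must instead grow geometrically. For $p>1$, logarithmic cooling and a fixed critical value, the least growth exponent of the sample size is an explicit step function of that value.

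**Keywords:** Heavy Tails; Simulated Annealing; Simulation Optimization; Student's Statistic.

## INTRODUCTION

This paper concerns the discrete stochastic optimization problem

$$\min_{i\in S}\{f(i):=E[Y_i]\},\tag{1}$$

where $S$ is a finite set of designs and $Y_i$ is the output of one simulation run at design $i$. The problem is meaningful as soon as each $Y_i$ has a finite mean. Outputs such as waiting times and losses can have heavy tails, and the user seldom knows how many further moments exist. It is therefore useful to know which search methods work on every instance of (1).

Without noise, Hajek (1988) showed that SA with temperature $c/\ln k$ converges in probability exactly when $c$ is at least the depth of the deepest non-global local minimum. Gelfand and Mitter (1989) proved that convergence survives normal errors whose standard deviation is $o(T_k)$. For sample means this requires $L_kT_k^2\to\infty$. Gutjahr and Pflug (1996) treated a class of noise distributions dominated by the normal, with sample sizes growing faster than $k^2$. Bouttier and Gavra (2019) obtained convergence rates for bounded noise and polynomially growing samples. A different group of methods, including those of Fox and Heine (1995) and Prudius and Andradóttir (2005), relies on observations accumulated at each state.

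Alkhamis *et al.* (1999) introduced a significance test into the acceptance step. They subtract $t_k$ standard errors from the estimated increase in cost, where $t_k$ is an upper critical value of Student's distribution. A candidate is thus accepted outright unless it is significantly worse. Alkhamis (2006) uses this rule at constant temperature and reports the state with the best accumulated average. That paper poses (1) under a finite first moment and observes that the test raises the acceptance probabilities. Its experiments also include the rule with decreasing temperature.

We ask whether the test should raise or lower these probabilities as the temperature falls, and by how much. We let $t_k$ have either sign. We require the current state to converge in probability on every problem with finite $p$th moments, symmetric neighborhoods and depth below the cooling constant. For the schedules described in the next section, the answers are as follows.

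1. For monotone schedules satisfying a doubling condition, Theorem 3.1 gives necessary and sufficient conditions on $(T_k,L_k,t_k)$, for every $p\ge1$.
2. For $p=1$ these conditions say that $L_kT_k\to\infty$ and that $-t_k\sqrt{T_k}$ eventually lies between two positive constants. A more lenient test fails, and so does a stricter one.
3. For $p=1$ and bounded $t_k$, a nondecreasing sample size works exactly when it grows at least geometrically (Theorem 3.2). This covers both the usual test and the plain sample mean.

To our knowledge, no necessary condition on the critical value has been given before. The convergence theorems cited above that use only fresh observations all assume light tails.

Several ideas that we use have earlier sources. Ceperley and Dewing (1999) add a variance penalty to a normal estimate in order to restore detailed balance, so their correction also lowers the acceptance probability. Logan *et al.* (1973) studied the effect of a few large terms on self-normalized sums, and Shao (1997) proved exponential tail estimates for these sums without moment conditions. Our truncation argument follows Fuk and Nagaev (1971). Lemma 3.1 is a stability statement of the kind proved by Tsitsiklis (1989). Robust estimators of the mean offer another way to handle heavy tails (Bubeck *et al.* 2013), which we do not pursue.

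The next section describes the algorithm and the assumptions. The third section proves the convergence criteria. The fourth section applies them to particular schedules, and the last section concludes.

## SIMULATED ANNEALING WITH A SIGNIFICANCE TEST

Let $N(i)\subset S\setminus\{i\}$ be the set of neighbors of $i$, and let $S^*$ be the set of minimizers of $f$.

**Assumption 2.1:** The set $S$ is finite and $S^*\ne S$. The neighborhood graph is connected, and $j\in N(i)$ if and only if $i\in N(j)$.

**Definition 2.1:** The *depth* and the *gap* of the problem are

$$d^*=\max_{i\notin S^*}\ \min_{\text{paths from }i\text{ to }S^*}\ \max_{l\text{ on the path}}[f(l)-f(i)],\qquad g=\min_{i\notin S^*}f(i)-\min_{i\in S}f(i).$$

The search is the following. We write $a^+=\max\{a,0\}$ and $\beta_k=1/T_k$.

**Algorithm 1**

Parameters: $N$, $\{T_k\}$, $\{L_k\}$, $\{t_k\}$.

Step 1. Fix $X_0\in S$ and put $k=0$.

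Step 2. If $X_k=i$, draw $j$ uniformly from $N(i)$.

Step 3. Independently of the past, draw $L_k$ independent copies $D^\ell$ of $Y_j-Y_i$. Compute their mean $\bar D$ and

$$\hat\sigma^2=\frac1{L_k(L_k-1)}\sum_{\ell=1}^{L_k}(D^\ell-\bar D)^2.$$

Step 4. Put $X_{k+1}=j$ with probability $\exp\{-\beta_k[\bar D-t_k\hat\sigma]^+\}$, and $X_{k+1}=i$ otherwise.

Step 5. Increase $k$ by one and return to Step 2.

The choice $t_k=0$ is the algorithm of Gelfand and Mitter, and $t_k>0$ is that of Alkhamis *et al.* The two outputs within a difference may be dependent, so common random numbers are allowed. Our counterexamples have only one noisy state and apply to independent sampling as well.

Write $D^\ell=f(j)-f(i)+\xi_\ell$, where $E\xi_\ell=0$. Step 4 is the Metropolis step with the additive error

$$W_k=\bar\xi-t_k\hat\sigma.$$

We write $W_k^{ij}$ when the move must be specified.

**Assumption 2.2:** The temperatures are positive and nonincreasing, with $T_k\to0$, $T_{2k}/T_k\to1$ and $T_k\ln k\to c\in(0,\infty]$. The integers $L_k\ge2$ are nondecreasing.

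**Assumption 2.3:** We have $L_{2k}=O(L_k)$. The $t_k$ are all positive or all nonpositive. The sequence $|t_k|$ is either nonincreasing, or nondecreasing and unbounded with $|t_{2k}|=O(|t_k|)$.

Student quantiles of a fixed level with $L_k-1$ degrees of freedom satisfy the condition on $t_k$.

Put $J_n=\{k:n/2\le k\le n\}$. Assumption 2.2 gives

$$\beta_k/\beta_n\to1\ \text{ uniformly for }k\in J_n,\qquad e^{h\beta_n}=o(n)\ \text{ for every }h<c.\tag{2}$$

Under Assumption 2.3 we fix $K\ge1$ such that $L_n\le KL_k$ and $|t_n|\le K|t_k|$ for $k\in J_n$ and large $n$.

**Definition 2.2:** Let $p\ge1$. The schedule $(T_k,L_k,t_k)$ is *$p$-reliable* if $P\{X_k\in S^*\}\to1$, from every starting point, for every problem that satisfies Assumption 2.1, has $d^*<c$, and has $E|Y_i|^p<\infty$ for all $i$.

When $c=\infty$ there is no restriction on the depth.

## NECESSARY AND SUFFICIENT CONDITIONS FOR CONVERGENCE

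The conditions involve the number $m_k$ of outliers needed to mislead the test and the size $y_k$ that these outliers must have. Define

$$(m_k,y_k)=\begin{cases}\big(\lfloor t_k^2\rfloor+1,\ L_k/m_k\big),&t_k\le0,\\ \big(1,\ L_k/(1+t_k)\big),&t_k>0,\end{cases}\qquad \Phi_k=m_k\left[\ln\frac{m_ky_k^p}{L_k}\right]^+.$$

For $t_k\le0$ and $L_k\ge m_k$ this gives $\Phi_k=(p-1)m_k\ln(L_k/m_k)$. The three conditions are:

**(A)** $L_kT_k\to\infty$ and $t_k^2/L_k\to0$.

**(B)** If $p>1$, then $\liminf T_k\Phi_k\ge c$. If $p=1$, then $\liminf T_km_k>0$.

**(C)** $t_k^2T_k=O\big((L_kT_k)^{2-2/p}\big)$.

Condition (B) keeps outliers from driving the search out of an optimal state. Condition (C) keeps an inflated standard error from holding the search in a suboptimal one.

We call a sequence of probabilities $\rho_k$ *negligible* if $T_k\ln\rho_k\to-\infty$.

### Stability of the annealing chain

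We need three standard facts about finite irreducible Markov chains.

- The mean hitting time of a set is a ratio of two polynomials in the off-diagonal transition probabilities. They have degree at most $|S|$ and fixed nonnegative coefficients (Freidlin & Wentzell 1984, Chapter 6, Lemma 3.4).
- For a reversible chain with weights $\pi_i$ and conductances $\pi_iP_{ij}$, the expected number of visits to $l$ before hitting a set is at most $\pi_l$ times the resistance of any path from $l$ to that set (Levin & Peres 2017, Chapter 9).
- If $\pi$ is stationary and $H(j)$ is the mean hitting time of $S^*$, with $H=0$ on $S^*$, then $\sum_{i\in S^*}\pi_i\sum_jP_{ij}H(j)=\pi(S\setminus S^*)$. This is Kac's formula.

**Lemma 3.1** Let Assumptions 2.1 and 2.2 hold. Let $d^*<h<c$ and $0<4|S|\varepsilon<h-d^*$. Suppose that $T_k\ln P\{W_k^{ij}\le\varepsilon\}\to0$ for all neighbors $i,j$. Then, for large $n$ and $w=\lfloor e^{h\beta_n}\rfloor$,

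$$P\{X_n\notin S^*\}\le e^{-[g-(4|S|+3)\varepsilon]\beta_n}+\sum_{k=n-w}^{n-1}\max_{i,j}P\{W_k^{ij}<-\varepsilon\}.\tag{3}$$

**Proof:** Write $\beta=\beta_n$ and $\kappa=e^{2\varepsilon\beta}$. Let $P^0$ be the noise-free Metropolis matrix at temperature $T_n$. Let $\mathcal P$ be the compact set of stochastic matrices with

$$\kappa^{-1}P^0_{ij}\le P_{ij}\le\kappa P^0_{ij}\qquad(i\ne j).$$

From iteration $n-w$ on, replace $W_k$ by $\max\{W_k,-\varepsilon\}$. The probability that this changes the path up to time $n$ is at most the sum in (3). A move with $\Delta=f(j)-f(i)$ is now accepted with a probability between

$$e^{-\beta_k(\Delta^++\varepsilon)}P\{W_k\le\varepsilon\}\quad\text{and}\quad e^{-\beta_k(\Delta^+-\varepsilon)}.$$

By (2), the transition matrices of the modified chain belong to $\mathcal P$ for large $n$. Continue this chain with $P^0$ after time $n$.

Let $H_P(j)$ be the mean hitting time of $S^*$ for the homogeneous chain $P$. The chain $P^0$ is reversible, with weights $|N(i)|e^{-\beta f(i)}$ and conductances $e^{-\beta\max\{f(i),f(j)\}}$. The three facts above give

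$$H_P\le\kappa^{2|S|}H_{P^0}\ \ (P\in\mathcal P),\qquad H_{P^0}\le|S|^3e^{\beta d^*},\qquad \sum_jP^0_{ij}H_{P^0}(j)\le|S|^2e^{-\beta g}\ \ (i\in S^*).\tag{4}$$

Choose a matrix in $\mathcal P$ that maximizes $\sum_jH_P(j)$, and let $H$ be its vector of hitting times. We claim that

$$1+\sum_lP_{jl}H(l)\le H(j)\qquad(P\in\mathcal P,\ j\notin S^*).$$

If this failed, we could substitute the offending row into the maximizer and obtain $P'\in\mathcal P$. On $S\setminus S^*$ the vector $H_{P'}-H=(I-P')^{-1}(1+P'H-H)$ would be nonnegative and nonzero, contradicting maximality. The claim follows. By optional stopping, the modified chain started from $j$ at any time has mean hitting time at most $H(j)$.

Apply Markov's inequality on successive blocks of length $\lceil2\max H\rceil$. The probability of avoiding $S^*$ throughout $[n-w,n]$ is at most $2^{-\lfloor w/\lceil2\max H\rceil\rfloor}$. This is negligible by (4) and the choice of $\varepsilon$.

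For $1\le r\le w$, the probability that the last visit to $S^*$ up to time $n$ occurs at time $n-r$ is at most

$$\max_{i\in S^*}\sum_j\kappa P^0_{ij}\frac{H(j)}r\le\frac{\kappa^{2|S|+1}|S|^2e^{-\beta g}}r.$$

Since $\sum_{r\le w}1/r\le1+h\beta$, we obtain (3). ∎

### Tails of the acceptance error

In this subsection $E\xi=0$, $E|\xi|^p<\infty$, and $\varepsilon>0$ is fixed. Constants may depend on $\varepsilon$ and on the law of $\xi$. We omit the subscript $k$ in the proofs.

**Lemma 3.2** Let $EZ=-\mu<0$ and $E|Z|^p<\infty$, where $p\ge1$. Put $\alpha=(\min\{p,2\}-1)/2$ and $\lambda=(1+\alpha\ln u)/u$. For all large $u$,

$$E\exp\{\lambda Z1_{\{Z\le u\}}\}\le e^{-\lambda\mu/2}.$$

**Proof:** The truncated variable has mean at most $-\mu$. Also $e^z-1-z\le\min\{|z|,z^2\}\max\{1,e^z\}$ for all real $z$. The expectation is therefore at most

$$1-\lambda\mu+\lambda\,e\,u^\alpha E\min\{|Z|,\lambda Z^2\}.$$

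It suffices to show that $u^\alpha E\min\{|Z|,\lambda Z^2\}\to0$. For $p=1$ this follows by dominated convergence. For $p>1$ the quantity is at most $u^\alpha\lambda^{2\alpha}E|Z|^{1+2\alpha}$, which tends to zero. ∎

**Lemma 3.3** Let Assumptions 2.2 and 2.3 and condition (A) hold.

(i) If $p>1$, then $P\{W_k<-\varepsilon\}=O\big(e^{-(1-o(1))\Phi_k}\big)$.

(ii) If $p=1$ and $t_k\to-\infty$, then $m_k^{-1}\ln P\{W_k<-\varepsilon\}\to-\infty$.

**Proof:** Condition (A) implies $y\to\infty$. We treat the two signs separately.

*Case 1: $t=-s\le0$.* Put $Z_\ell=-\xi_\ell-\varepsilon$. The event $W<-\varepsilon$ is the event $\bar Z>s\hat\sigma$. Squaring shows that it is equivalent to

$$\sum Z_\ell>x\Big(\sum Z_\ell^2\Big)^{1/2},\qquad x^2=\frac{s^2L}{L-1+s^2}\ge s^2\Big(1-\frac{s^2}L\Big).\tag{5}$$

Fix $M>0$. Call $Z_\ell$ an outlier if $Z_\ell>\delta y$. By Lemma 3.2 and Markov's inequality, the sum of the other terms exceeds $-\varepsilon L/4$ with probability at most

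$$\exp\Big\{-\frac{\varepsilon m}{4\delta}\big(1+\alpha\ln(\delta y)\big)\Big\}.$$

We fix $\delta$ so small that this is at most $e^{-\Phi-Mm}$ for large $k$. This is possible because $\alpha>0$ whenever $p>1$.

Let $\nu$ be the number of outliers and $V^2$ the sum of their squares. Outside the event just estimated, (5) and the Cauchy–Schwarz inequality give

$$(\sqrt\nu-x)V>\varepsilon L/4.\tag{6}$$

In particular $\nu>x^2$. The count $\nu$ is binomial, and $E\nu=o(Ly^{-p})=o(my^{1-p})$.

If $s\to\infty$, then $x^2=(1-o(1))m$. Chernoff's bound gives, for large $k$,

$$P\{\nu>x^2\}\le(eE\nu/x^2)^{x^2}\le e^{-(1-o(1))\Phi-Mm}.$$

As $M$ is arbitrary, both assertions follow.

Now let $s$ be bounded and $p>1$. Then $m$ is eventually constant, and

$$P\{\nu\ge m\}\le(E\nu)^m=O(L^{(1-p)m})=O(e^{-\Phi}).$$

For large $k$ we have $x^2>m-2$, so the only other possibility in (6) is $\nu=m-1\ge1$. In that case $\sqrt\nu-x\le s-x\le s^3/L$. By (6), one of the $m-1$ outliers exceeds a constant multiple of $L^2$. This has probability

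$$O\big(L^{1-2p}L^{(1-p)(m-2)}\big)=O\big(L^{(1-p)m-1}\big).$$

Hence $P\{W<-\varepsilon\}=O(e^{-\Phi})$.

*Case 2: $t>0$ and $p>1$.* We must show that the probability is $O(Ly^{-p})$. If $W<-\varepsilon$, then $\bar\xi<-\varepsilon/2$ or $t\hat\sigma>\varepsilon/2$. By Case 1 with $s=0$, the first event has probability $O(L^{1-p})=O(Ly^{-p})$.

Since $\hat\sigma^2\le2L^{-2}\sum\xi_\ell^2$, the second event implies $\sum\xi_\ell^2>z$, where $z=\varepsilon^2y^2/8$. If $p\le2$, then $(\sum\xi_\ell^2)^{p/2}\le\sum|\xi_\ell|^p$, and Markov's inequality gives the required bound.

If $p>2$, put $Z=\xi^2-E\xi^2-1$. Condition (A) gives $z/L\to\infty$, so the event implies $\sum Z_\ell>z/2$ for large $k$. Apply Lemma 3.2 with exponent $p/2$ and $u=\delta z$. The probability is at most

$$LP\{Z>\delta z\}+(\delta z)^{-\alpha/(2\delta)},$$

where $\alpha>0$. This is $O(Ly^{-p})$ when $\delta$ is small. ∎

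**Lemma 3.4** Under Assumption 2.2 and conditions (A) and (C), $T_k\ln P\{W_k\le\varepsilon\}\to0$.

**Proof:** If $p\ge2$, then $EW^2\le2(1+t^2)E\xi^2/L\to0$.

Let $p<2$ and put $u=(LT)^{1/p}\to\infty$. The event that all $|\xi_\ell|\le u$ has probability $(1-o(u^{-p}))^L=e^{-o(\beta)}$. Given this event, the observations are independent and identically distributed, with mean $o(1)$ and variance $v=o(u^{2-p})$. The conditional second moment of $W$ is therefore at most

$$o(1)+2(1+t^2)v/L=o(1)+o\big((1+t^2)T(LT)^{2/p-2}\big).$$

This tends to zero by (A) and (C). Hence $W\le\varepsilon$ with conditional probability tending to one. ∎

### Test problems

All our counterexamples use the path $1-2-3$ with

$$Y_1=-\Delta-\xi,\qquad Y_2=0,\qquad Y_3=-d,\tag{7}$$

where $E\xi=0$ and $\Delta,d$ are distinct positive numbers. The depth is $\min\{\Delta,d\}$. Moves between 2 and 3 are exact Metropolis moves. The errors in the moves $1\to2$ and $2\to1$ are, respectively,

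$$W_k^\uparrow=\bar\xi-t_k\hat\sigma,\qquad W_k^\downarrow=-\bar\xi-t_k\hat\sigma.$$

Below, $n$ tends to infinity through an infinite set $\mathcal N$, and $I_n$ is a finite block of consecutive iterations with $\min I_n\to\infty$.

**Lemma 3.5** Under Assumption 2.2, Algorithm 1 fails to converge on (7) in each of the following cases.

(a) We have $d<\Delta$ and $P\{W_k^\uparrow\le-\Delta\}\ge r_n$ for $k\in I_n$, where $r_n|I_n|\to\infty$ and $r_n\min_{k\in I_n}e^{d\beta_k}\to\infty$.

(b) We have $I_n=J_n$ and $\Delta<d<\min\{c,\Delta+\mu\}$ for some $\mu>0$. Uniformly for $k\in J_n$, the probability $P\{W_k^\uparrow<\mu\}$ is negligible and $P\{W_k^\downarrow\le\Delta\}\ge1/2$.

**Proof:** In case (b) put $r_n=e^{-d\beta_n}$. Then $r_n|I_n|\to\infty$ by (2).

In both cases, at each iteration of $I_n$ the chain leaves the optimal end of the path with probability at least $r_n$. It moves from state 2 to the other end with probability at least $1/4$. It leaves that end with probability at most $r_n'$, where $r_n'/r_n\to0$.

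Choose integers $w_n\le|I_n|$ with $r_nw_n\to\infty$ and $r_n'w_n\to0$. After the first $w_n$ iterations of the block, the chain is at the wrong end with probability at least

$$1-(1-r_n/4)^{\lfloor w_n/2\rfloor}-r_n'w_n\longrightarrow1.\qquad∎$$

The next lemma builds a single noise distribution that causes trouble on infinitely many blocks. Put

$$\Gamma_k(\nu)=\nu+t_k\sqrt{\nu(L_k-\nu)/(L_k-1)}.$$

**Lemma 3.6** Suppose that $\max_{k\in I_n}t_k^2/L_k\to0$. Let $a_n\to\infty$, let $q_n>0$ with $q_na_n^p\to0$, and let $0<\mu\le1/4$. After passing to an infinite subset of $\mathcal N$, there is a variable $\zeta$ that equals $a_n$ with probability $q_n$ for each $n\in\mathcal N$ and is zero otherwise. It satisfies

$$P\{\zeta\ne0\}\le E\zeta\le E\zeta^p\le\mu.$$

For samples of size $L_k$ from $\zeta$, the following hold uniformly for $k\in I_n$.

(i) The probability of observing a value above $a_n$ tends to zero.

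(ii) If no value exceeds $a_n$ and exactly $\nu$ values equal $a_n$, then

$$t_k\hat\sigma=t_k\frac{a_n}{L_k}\sqrt{\frac{\nu(L_k-\nu)}{L_k-1}}+o(1).$$

(iii) For $\xi=E\zeta-\zeta$, large $n$, and every integer $\nu$ with $L_kq_n\le\nu\le L_k$,

$$P\Big\{W_k^\uparrow\le1-\frac{a_n\Gamma_k(\nu)}{L_k}\Big\}\ge\frac12\Big(\frac{L_kq_n}{e^2\nu}\Big)^\nu.$$

**Proof:** Select the indices recursively so that the $a_n\ge1$ are strictly increasing, $\sum q_na_n^p\le\mu$, and

$$\max_{k\in I_n}L_k\sum_{n'>n}q_{n'}\to0,\qquad a_{n^-}\max_{k\in I_n}\frac{|t_k|}{\sqrt{L_k}}\to0.$$

Here $n^-$ is the selected index preceding $n$, and the sums run over selected indices. The first limit gives (i).

The statistic $\hat\sigma$ is a seminorm of the sample. It is at most the largest absolute observation divided by $\sqrt{L_k-1}$. Replacing all values below $a_n$ by zero therefore changes $t_k\hat\sigma$ by $o(1)$, and a direct calculation gives (ii).

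On the event described in (ii) we have $\bar\xi\le\mu-\nu a_n/L_k$, so the event in (iii) occurs. The probability of the former event is

$$\binom{L_k}{\nu}q_n^\nu\Big(1-\sum_{n'\ge n}q_{n'}\Big)^{L_k-\nu}\ge\Big(\frac{L_kq_n}\nu\Big)^\nu e^{-2L_kq_n-o(1)}.$$

Since $L_kq_n\le\nu$, this proves (iii). ∎

### Convergence of the algorithm

**Theorem 3.1** Let Assumptions 2.2 and 2.3 hold and let $p\ge1$. The schedule is $p$-reliable if and only if (A), (B) and (C) hold.

**Proof:** Suppose the three conditions hold, and choose $d^*<h<h'<c$. Take $\varepsilon>0$ so small that $4|S|\varepsilon<h-d^*$ and $(4|S|+3)\varepsilon<g$. Lemma 3.4 verifies the hypothesis of Lemma 3.1. Lemma 3.3 and (B) give $P\{W_k^{ij}<-\varepsilon\}\le e^{-h'\beta_k}$ for large $k$. By (2), both terms of (3) tend to zero. This proves sufficiency.

We prove necessity in four steps. Each step assumes the conditions established in the earlier ones.

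*Step 1: $L_kT_k\to\infty$.* Otherwise $L_n\le M\beta_n$ on an infinite set $\mathcal N$, for some $M$. Choose $0<d<c$, $\Delta=2d$, and $0<q<1/2$ with $2qM<d$. Let $\Delta+\xi$ equal $\Delta/q$ with probability $q$, and zero otherwise.

For $k\in J_n$, all the observed differences vanish with probability at least $r_n=e^{-2qM\beta_n}$. In that case $W_k^\uparrow=-\Delta$. By (2), Lemma 3.5(a) applies with $I_n=J_n$.

*Step 2: $\tau_k:=|t_k|/\sqrt{L_k}\to0$.* Suppose not. Then $|t_k|$ is unbounded, and $\tau_k/\tau_n$ lies between $1/K$ and $\sqrt K$ on $J_n$. Fix $\Delta$ with $0<2\Delta<c$.

Consider first the noise $\xi=\pm\sigma$ with equal probabilities. Here $\hat\sigma^2=(\sigma^2-\bar\xi^2)/(L_k-1)$. By Hoeffding's inequality and Step 1, for any fixed $\eta\in(0,1/2]$,

$$|\bar\xi|\le\eta\sigma,\qquad \tau_k\sigma/2\le|t_k|\hat\sigma\le2\tau_k\sigma,\tag{8}$$

except with negligible probability.

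Suppose $t_k>0$. Then $\tau_k\ge\tau'>0$ on infinitely many blocks $J_n$. With $\eta\le\tau'/4$, (8) gives $W_k^\uparrow\le-\tau'\sigma/4$. Lemma 3.5(a) applies with $\sigma=4\Delta/\tau'$, $d=\Delta/2$ and $r_n=1/2$.

Suppose $t_k\le0$ and $\tau_k$ does not tend to infinity. Consecutive ratios of $\tau_k$ are bounded above and below, so $\tau_k$ has a limit point in $(0,\infty)$. Hence $0<\tau'\le\tau_k\le\tau''$ on infinitely many blocks $J_n$. With $\eta\le\tau'/4$, (8) places both errors in $[\tau'\sigma/4,\,3\tau''\sigma]$. Lemma 3.5(b) applies with $\sigma=\Delta/(3\tau'')$, $\mu=\tau'\sigma/4$ and $d=\Delta+\mu/2$.

It remains to treat $t_k\le0$ with $\tau_k\to\infty$. Put $\mu=\Delta/4$ and $d=\Delta+\mu/2$. Take $\xi=\mu-\Delta B$, where $B$ is Bernoulli with mean $1/4$. If a fraction $z$ of the $B$'s equal one, the mean difference for the move $1\to2$ and the correction term are

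$$D(z)=\Delta+\mu-\Delta z,\qquad R(z)=|t_k|\Delta\sqrt{z(1-z)/(L_k-1)}.$$

The two acceptance probabilities are

$$A_k^\uparrow=Ee^{-\beta_k(D+R)},\qquad A_k^\downarrow=Ee^{-\beta_k(R-D)^+}.$$

In $A_k^\uparrow$, the term with $z>1/2$ equals the term with $1-z$ multiplied by $(3^{-L_k}e^{\beta_k\Delta})^{2z-1}$. For large $k$ this factor is at most one, by Step 1. For $z\le1/2$ and $\tau_k\ge1$ we have $R\ge\Delta z$, and hence

$$(D+R)-(R-D)^+=\min\{D+R,2D\}\ge\Delta+\mu.$$

Consequently $A_k^\uparrow\le2e^{-(\Delta+\mu)\beta_k}A_k^\downarrow$ for all large $k$.

If the algorithm converged, then $P\{X_k=3\}\to1$, and so $P\{X_k=2\}\ge\frac12e^{-d\beta_k}$ eventually. It would follow that

$$P\{X_{k+1}=1\}-P\{X_k=1\}\ge A_k^\downarrow\big(\tfrac14e^{-d\beta_k}-2e^{-(\Delta+\mu)\beta_k}\big)>0$$

for all large $k$. This contradicts $P\{X_k=1\}\to0$. Thus (A) is necessary.

*Step 3: condition (B).* If (B) fails, there are $h\in(0,c)$ and an infinite set $\mathcal N$ along which

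$$T_n\Phi_n\le h,\qquad \rho_n:=T_nm_n\to0.$$

For $p=1$ this holds because $\Phi_n=0$. For $p>1$ the second statement follows from the first, since either $m_n=1$ or $\Phi_n/m_n\to\infty$.

Choose $\eta\in(0,1)$ and $d$ with $(1+\eta)h<d<c$, and put $\Delta=2d$. Let $\nu_n=\lceil(1+\eta)m_n\rceil$ if $t_k\to-\infty$, and $\nu_n=m_n$ otherwise. By (A), $\nu_n\le2m_n\le L_k$ on $J_n$ for large $n$. There is a constant $\gamma>0$ such that

$$\Gamma_k(\nu_n)\ge\gamma L_n/y_n\qquad(k\in J_n,\ n\text{ large}).$$

We check this in each of the three possible cases.

- If $t_k>0$, then $\Gamma_k(1)=1+t_k\ge(1+t_n)/K$.
- If $t_k\to-\infty$, then $t_k^2\le m_n$, so $\Gamma_k(\nu_n)\ge\nu_n\big(1-(1+\eta)^{-1/2}\big)$.
- If $t_k\le0$ and $|t_k|$ decreases to $s$, then $\nu_n$ is eventually the constant $m=\lfloor s^2\rfloor+1$, and $\Gamma_k(m)\to m-s\sqrt m>0$.

Apply Lemma 3.6 with $I_n=J_n$, $\mu=1/4$ and

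$$a_n=\frac{(\Delta+1)y_n}\gamma,\qquad q_n=\rho_n\min\Big\{y_n^{-p},\frac{m_n}{L_n}\Big\}=\rho_n\frac{m_n}{L_n}e^{-\Phi_n/m_n}.$$

Here $a_n\to\infty$, $q_na_n^p=O(\rho_n)$ and $L_kq_n\le\nu_n$. Part (iii) gives

$$P\{W_k^\uparrow\le-\Delta\}\ge r_n:=\frac12\Big(\frac{\rho_ne^{-\Phi_n/m_n}}{2e^2K}\Big)^{\nu_n}.$$

Since $\rho_n\ln\rho_n\to0$, we have $\limsup T_n\ln(1/r_n)\le(1+\eta)h<d$. By (2), Lemma 3.5(a) applies.

*Step 4: condition (C).* For $p\ge2$, and for bounded $t_k$, condition (C) follows from (A). If $p<2$ and $t_k>0$, then (B) forces $p>1$ and eventually $\Phi_k>0$. This gives $t_k^2\le L_k^{2-2/p}$, which implies (C). We may therefore assume that $p<2$ and $t_k\to-\infty$.

Suppose that $\Lambda_n:=t_n^2T_n/(L_nT_n)^{2-2/p}\to\infty$ along $\mathcal N$. Fix $\Delta$ with $0<2\Delta<c$. Choose $b\in(0,1)$ so small that $\mu:=b/(4K)$ satisfies $\mu+b\sqrt{2K}<\Delta$. Put

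$$\omega_n=\sqrt{\min\{\Lambda_n,L_nT_n\}},\qquad q_n=\frac{\omega_n}{L_nT_n},\qquad a_n=b\sqrt{\frac{L_n}{t_n^2q_n}}.$$

Then $\omega_n\to\infty$, $q_n\to0$, $a_n\to\infty$ and

$$q_na_n^p=b^p\omega_n^{1-p/2}\Lambda_n^{-p/2}\to0.$$

Take $\zeta$ from Lemma 3.6 with $I_n=J_n$, and use the noise $\xi=\zeta-E\zeta\ge-\mu$.

Let $\nu$ count the observations of $\zeta$ equal to $a_n$. On $J_n$ we have $L_kq_n\ge\omega_n\beta_n/K$. By Chernoff's bound, except with negligible probability, $L_kq_n/2\le\nu\le2L_kq_n$ and at least half of the observations are zero. On this event

$$\sum_\ell(\zeta_\ell-\bar\zeta)^2=\frac1{L_k}\sum_{\ell<\ell'}(\zeta_\ell-\zeta_{\ell'})^2\ge\frac{\nu a_n^2}2,$$

and therefore

$$t_k^2\hat\sigma^2\ge\frac{t_k^2q_na_n^2}{4L_k}\ge\frac{b^2}{4K^2}=4\mu^2.$$

Thus $W_k^\uparrow\ge\mu$ except with negligible probability.

By parts (i) and (ii) of Lemma 3.6, with probability tending to one,

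$$W_k^\downarrow\le\mu+|t_k|a_n\sqrt\nu/L_k+o(1)\le\mu+b\sqrt{2K}+o(1)<\Delta.$$

Lemma 3.5(b) applies with $d=\Delta+\mu/2$. Hence (C) is necessary. ∎

Assumption 2.3 limits the sample size to polynomial growth. For bounded critical values and finite means we can drop that assumption and find the exact requirement.

**Theorem 3.2** Let Assumption 2.2 hold, and let $\{t_k\}$ be any bounded real sequence. The schedule is $1$-reliable if and only if there is a positive integer $r$ such that $L_{k+r}\ge2L_k$ for all $k$.

**Proof:** Suppose that such an $r$ exists. Truncate the noise at $L_k$ in absolute value. The truncated mean tends to zero, so Chebyshev's inequality gives, for large $k$,

$$P\{|W_k|>\varepsilon\}\le L_kP\{|\xi|>L_k\}+\frac C{L_k}E\big[\xi^21_{\{|\xi|\le L_k\}}\big].$$

For $z>0$, geometric growth gives $\sum_{k:L_k<z}L_k\le2rz$ and $\sum_{k:L_k\ge z}z^2/L_k\le2rz$. Since $E|\xi|<\infty$, the displayed probabilities are summable. Lemma 3.1 now gives convergence.

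For the converse, Step 1 of the preceding proof did not use Assumption 2.3, so we may assume $L_k\to\infty$. Put $I_n=\{k\ge n:L_k<2L_n\}$. If no $r$ exists, then $|I_n|\to\infty$ along some infinite set $\mathcal N$.

Choose $0<d<c$ and $\Delta=2d$. Fix a positive integer $\nu\ge4\sup t_k^2$, so that $\Gamma_k(\nu)\ge1/2$ for large $k$. Let $\rho_n\to0$ so slowly that

$$\rho_n^\nu|I_n|\to\infty,\qquad \rho_n^\nu e^{d\beta_n}\to\infty.$$

Apply Lemma 3.6 with $p=1$, $\mu=1/4$, $a_n=4(\Delta+1)L_n$ and $q_n=\rho_n/L_n$. For $k\in I_n$ and large $n$ it gives

$$P\{W_k^\uparrow\le-\Delta\}\ge\frac12\Big(\frac{\rho_n}{e^2\nu}\Big)^\nu.$$

By Lemma 3.5(a), the algorithm fails to converge. ∎

## COMPARISON OF SCHEDULES

### Finite means

**Corollary 4.1** Under Assumptions 2.2 and 2.3, the schedule is $1$-reliable if and only if

$$L_kT_k\to\infty,\qquad 0<\liminf\big(-t_k\sqrt{T_k}\big)\le\limsup\big(-t_k\sqrt{T_k}\big)<\infty.$$

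In that case every problem admitted by Definition 2.2 with $p=1$ satisfies

$$P\{X_k\notin S^*\}\le\exp\{-(g-o(1))/T_k\}.\tag{9}$$

**Proof:** For $p=1$, conditions (B) and (C) are the two bounds on $-t_k\sqrt{T_k}$. The upper bound and $L_kT_k\to\infty$ imply the rest of (A). By Lemma 3.3(ii), the sum in (3) is negligible for every fixed small $\varepsilon$. Letting $\varepsilon$ decrease to zero gives (9). ∎

The exponent in (9) is that of the noise-free equilibrium distribution at temperature $T_k$. One schedule covered by the corollary is

$$T_k=\frac c{\ln(k+16)},\qquad t_k=-\sqrt{\ln(k+16)},\qquad L_k=\lceil\ln(k+16)\,\ln\ln(k+16)\rceil.$$

After a total of $B$ simulation runs, its error probability is at most $B^{-g/c+o(1)}$. The $o(1)$ term depends on the problem.

Changing the statistic cannot remove the requirement $L_kT_k\to\infty$. Step 1 in the proof of Theorem 3.1 uses the acceptance rule only on samples whose differences are all equal. Under Assumption 2.2, that step therefore applies to any rule that uses $L_k$ fresh differences and agrees on such samples with the Metropolis rule at temperature $T_k$. The noise used there is bounded.

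### Fixed significance levels

**Corollary 4.2** Let Assumption 2.2 hold with $c<\infty$. Let $p>1$, let $t_k=t$ be constant, and let $L_k$ be of exact order $k^b$ with $b>0$. The schedule is $p$-reliable if and only if

$$b\ge\begin{cases}\dfrac1{p-1},&t>0,\\[3mm]\dfrac1{(p-1)(\lfloor t^2\rfloor+1)},&t\le0.\end{cases}$$

**Proof:** Assumption 2.3 and conditions (A) and (C) hold. The sequence $m_k=m$ is constant, and $T_k\Phi_k\to c(p-1)mb$. Apply Theorem 3.1. ∎

The same proof covers Student quantiles of a fixed level, with $t$ the limiting normal quantile. Table 1 lists some values.

**Table 1:** Least exponent $b$ for which $L_k\asymp k^b$ is $2$-reliable under logarithmic cooling.

| Test | $t$ | $m$ | Least $b$ |
|---|---|---|---|
| Customary direction, any fixed level | positive | 1 | 1 |
| No test | 0 | 1 | 1 |
| Reversed, one-sided 10% | −1.282 | 2 | 1/2 |
| Reversed, one-sided 5% | −1.645 | 3 | 1/3 |
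| Reversed, one-sided 1% | −2.326 | 6 | 1/6 |
| Reversed, one-sided 0.1% | −3.090 | 10 | 1/10 |

In the inventory experiments of Alkhamis (2006), the two decreasing-temperature algorithms use $T_k=15/\ln(10+k)$ and $L_k=10+\lfloor k/200\rfloor$. With no test, or with a customary test of fixed level, this schedule lies exactly on the boundary. It is $p$-reliable for $p\ge2$ and for no $p<2$.

## CONCLUSION

Within the schedules of Assumptions 2.2 and 2.3, we have determined when simulated annealing with Student's test converges under a $p$th moment assumption alone. In its customary direction the test can be misled by one outlier, and it does not reduce the required growth exponent of the sample size. In the opposite direction about $t_k^2$ outliers are needed. With finite means only, this number must be of the order of the inverse temperature, and then any sample size of larger order suffices.

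The results concern convergence of the current state as the temperature falls. They do not conflict with the convergence of the constant-temperature method of Alkhamis (2006), which stores an average for every state. They are asymptotic, and we make no claim about performance in short runs. The boundary case $d^*=c$ and non-symmetric neighborhoods are not treated.

## REFERENCES

**Alkhamis, T. M. 2006.** An efficient simulated annealing algorithm for stochastic systems. Kuwait Journal of Science and Engineering **33**(2): 47-68.

**Alkhamis, T. M., Ahmed, M. A. & Tuan, V. K. 1999.** Simulated annealing for discrete optimization with estimation. European Journal of Operational Research **116**: 530-544.

**Bouttier, C. & Gavra, I. 2019.** Convergence rate of a simulated annealing algorithm with noisy observations. Journal of Machine Learning Research **20**(4): 1-45.

**Bubeck, S., Cesa-Bianchi, N. & Lugosi, G. 2013.** Bandits with heavy tail. IEEE Transactions on Information Theory **59**: 7711-7717.

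**Ceperley, D. M. & Dewing, M. 1999.** The penalty method for random walks with uncertain energies. Journal of Chemical Physics **110**: 9812-9820.

**Fox, B. L. & Heine, G. W. 1995.** Probabilistic search with overrides. Annals of Applied Probability **5**: 1087-1094.

**Freidlin, M. I. & Wentzell, A. D. 1984.** Random Perturbations of Dynamical Systems. Springer, New York.

**Fuk, D. Kh. & Nagaev, S. V. 1971.** Probability inequalities for sums of independent random variables. Theory of Probability and Its Applications **16**: 643-660.

**Gelfand, S. B. & Mitter, S. K. 1989.** Simulated annealing with noisy or imprecise energy measurements. Journal of Optimization Theory and Applications **62**: 49-62.

**Gutjahr, W. J. & Pflug, G. C. 1996.** Simulated annealing for noisy cost functions. Journal of Global Optimization **8**: 1-13.

**Hajek, B. 1988.** Cooling schedules for optimal annealing. Mathematics of Operations Research **13**: 311-329.

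**Levin, D. A. & Peres, Y. 2017.** Markov Chains and Mixing Times, second edition. American Mathematical Society, Providence.

**Logan, B. F., Mallows, C. L., Rice, S. O. & Shepp, L. A. 1973.** Limit distributions of self-normalized sums. Annals of Probability **1**: 788-809.

**Prudius, A. A. & Andradóttir, S. 2005.** Two simulated annealing algorithms for noisy objective functions. Proceedings of the 2005 Winter Simulation Conference.

**Shao, Q.-M. 1997.** Self-normalized large deviations. Annals of Probability **25**: 285-328.

**Tsitsiklis, J. N. 1989.** Markov chains with rare transitions and simulated annealing. Mathematics of Operations Research **14**: 70-90.
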